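# Compiling Bayesian Network Classifiers with Binary Splitters in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that compiles Bayesian network classifiers, exactly and in polynomial time, into circuits from which the complete reason behind any decision can be read off in linear time. It applies to classifiers that decompose into small blocks along a binary tree of two-state variables. These include ladder classifiers and binary latent-tree classifiers, with any number of classes and any threshold. Decision graphs and decomposable circuits can require exponential size for such classifiers. For trees of larger fan-out, which cover binary polytrees, we obtain quasi-polynomial time. For attractive classifiers of any structure, the time is polynomial in the cost of variable elimination. We also show, unconditionally, that a single three-state variable can force exponential size.

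## 1 Introduction

A Bayesian network classifier reaches its decisions numerically, but the map from instances to classes is a discrete function. Once this function is compiled into a suitable circuit, one can check the rules it obeys and extract the reasons behind its decisions (Shih, Choi, and Darwiche 2018; Darwiche and Hirth 2020).

Chan and Darwiche (2003) compiled Naive Bayes classifiers with $n$ binary features into ordered decision diagrams (ODDs) of size $O(2^{n/2})$. Shih, Choi, and Darwiche (2018) obtained $O(2^{3n/4})$ for latent trees. The same authors (2019) treated general networks by cutting them into blocks at binary *splitting variables*, which gives $O(2^{n/2})$ for ladder and cluster classifiers. Zhang and Darwiche (2026) compile multi-class classifiers into OR-decomposable circuits, with a bound that remains exponential in $n$. These targets make exponential size unavoidable, since the threshold functions expressed by Naive Bayes can already require size $2^{\Omega(\sqrt n)}$ (Hosaka et al. 1997; de Colnet 2020). Polynomial bounds are known for approximate compilation of bounded-treewidth classifiers without hidden variables (Chubarian, Joyce, and Turán 2025).

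We show that exact compilation becomes polynomial if we keep only the property of these targets that complete reasons rely on: evaluating the circuit on a partial instance tells us whether the class is already forced. We call circuits with this property *implicant circuits*. In particular, the block orderings of Shih, Choi, and Darwiche (2019) can be compiled in time polynomial in the total size of their block tables, for any number of classes. We also show that their restriction to binary splitting variables marks a real boundary for compilation.

The closest earlier result is that weighted threshold functions have polynomial-size monotone circuits (Beimel and Weinreb 2006; see also Bailleux, Boufkhad, and Roussel 2009). This settles the Naive Bayes case, and we borrow its idea of handling one scale of precision at a time. With hidden variables, however, the score is no longer a sum. The local computations are neither convex nor concave, and one part of the evidence can reverse the effect of another.

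A single partial instance can be tested efficiently without compilation, by interval propagation in the style of Fagiuoli and Zaffalon (1998); see Marques-Silva et al. (2020) for Naive Bayes. We start from that computation, but its efficiency does not imply a small circuit. Monotone real computations cannot in general be simulated by small monotone Boolean circuits (Rosenbloom 1997), and our lower bound concerns a class whose implicants are easy to recognize.

Section 2 reviews classifiers and defines the target circuits. Section 3 describes the network structures we handle, and Section 4 gives a tool for turning numeric bounds into circuits. Section 5 presents the compilation algorithm, Section 6 the lower bound, and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

### Bayesian Network Classifiers

A classifier has a class variable $C$, discrete features $\mathbf X$, and possibly hidden variables. Given positive weights $\omega_c$, it assigns an instance $\mathbf x$ to the class maximizing $\omega_c\Pr(c,\mathbf x)$, breaking ties in a fixed order. A binary classifier with threshold $T$ has weights $1-T$ and $T$. All parameters are rational and written in binary. We assume $\Pr(c,\mathbf x)>0$ throughout.

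### Implicant Circuits

A *term* allows a nonempty set of states for each feature. It allows an instance if it allows each of its states. A *monotone circuit* consists of AND gates, OR gates and constants. Its *dual* exchanges AND with OR and 0 with 1.

**Definition 1** *Consider a monotone circuit whose inputs are literals $X\ne x$. To evaluate it on a term, set $X\ne x$ to 1 exactly when the term disallows $x$. It is an **implicant circuit** for class $c$ if it outputs 1 on exactly those terms whose allowed instances all have class $c$.*

An instance is a term, so an implicant circuit represents its class exactly. ODDs and OR-decomposable circuits convert directly to this form, because a term implies a disjunction over disjoint features only if it implies a disjunct. In switching theory, Definition 1 is a one-sided form of hazard-freeness (see Ikenmeyer et al. 2018). It supports the following tasks.

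- **If-then rules.** One evaluation decides whether a term forces the class.
- **Complete reasons.** The complete reason for $\mathbf x$ is the monotone function that says whether holding a given set of features at their states in $\mathbf x$ forces the decision. Its prime implicants are the PI-explanations, and its prime implicates are the necessary reasons (Darwiche and Hirth 2020; Darwiche and Ji 2022). To obtain a circuit for it, replace $X\ne x$ by 0 if $x$ occurs in $\mathbf x$, and by "$X$ is held" otherwise. A PI-explanation then takes $n$ evaluations.
- **SAT encodings.** Writing the gates as Horn clauses and negating the output encodes "the class is not $c$." Unit propagation detects every term inconsistent with this constraint (see Bessiere et al. 2009).

Unlike ODDs, implicant circuits do not support counting, which is #P-hard already for Naive Bayes.

## 3 Splitting Trees

We now extend block orderings from paths to trees, and let blocks overlap.

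**Definition 2** *A **splitting tree** for a classifier is a rooted tree in which each node $t$, with children $t_1,\dots,t_d$, has a block of features $\mathbf X_t$, a splitter $H_t$, and a nonnegative table $\theta_t(\mathbf x_t,h,h_1,\dots,h_d)$. Here $h$ is a state of $H_t$, and $h_i$ is a state of $H_{t_i}$. We require the following.*

1. *The nodes whose blocks contain a given feature are connected.*
2. *The splitter of the root is $C$. Any other splitter is binary or is a copy of $C$. In the second case, the parent's splitter is also $C$, and the parent's table vanishes unless the two copies agree.*
3. *For each $\mathbf x_t$ and $h$, some entry of $\theta_t$ is positive.*
4. *For each instance $\mathbf x$, the messages*
$$m_t(h)=\sum_{h_1,\dots,h_d}\theta_t(\mathbf x_t,h,h_1,\dots,h_d)\prod_i m_{t_i}(h_i)$$
*satisfy $m_{\mathrm{root}}(c)=\Pr(c,\mathbf x)$.*

*The **size** $S$ is the total bit length of the tables and class weights. The **fan-out** is the largest number of children of a node.*

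Suppose a network has positive CPTs and a jointree in which each separator contains at most one non-feature variable, which is binary or is $C$. This yields a splitting tree. Root the jointree at a cluster containing $C$, multiply the CPTs in each cluster, and sum out its private hidden variables. Zero entries force copies of a splitter to agree, and a dummy splitter is used where a separator has none.

The following classifiers, with positive CPTs, have fan-out at most two.

- **Block orderings.** The recursive splitting of Shih, Choi, and Darwiche (2019) gives a path, with root table $\Pr(c,\mathbf x_1,h_1)$ and further tables $\Pr(\mathbf x_i,h_i\mid h_{i-1})$. Each entry costs a constant number of inference calls. If blocks have $O(\log n)$ binary features, as in ladders, then $S$ is polynomial in the size of the network.
- **Latent trees** with binary hidden variables. A node with many children is replaced by a binary tree of copies.
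- **Binary polytrees** in which each node has at most two parents.
- **Bounded-treewidth classifiers without hidden variables**, such as tree-augmented Naive Bayes. Here every splitter is $C$.

In the last three cases $S$ is always polynomial. The same holds for arbitrary binary polytrees, whose fan-out can be larger.

## 4 Bound Systems

The best score attainable within a term can be described by inequalities between real numbers. These numbers have many bits, so a circuit cannot enumerate their values. This section gives a condition under which a small monotone circuit exists anyway.

**Definition 3** *A **bound system** has Boolean inputs, real unknowns $y_1,\dots,y_N$, an integer $M\ge16N$, and a list of rules*
$$\alpha\ \Rightarrow\ y_i\ge\phi(y).$$
*The **guard** $\alpha$ is a conjunction of unnegated inputs, and $i$ is the **head**. The function $\phi$ is nondecreasing and depends on at most three unknowns, all with indices below $i$. For arguments in $[-2M,2M]$, it can be evaluated to any requested number of bits in polynomial time.*

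*An input **enables** the rules whose guards it satisfies. It is **feasible** if some $y\in[-M,M]^N$ with $y_N\le0$ satisfies all enabled rules.*

The next notion describes a computation that reaches a positive value of $y_N$. One should think of $a$ as its values, $p$ as its partial derivatives, and $D$ as its total derivatives.

**Definition 4** *A **derivation** for an input consists of a set of indices $G\ni N$, values $a_i\in[-M,M]$ for $i\in G$, and slopes $p_{ij}\ge0$ for $j<i$ in $G$. Put $D_{kk}=1$ and $D_{ik}=\sum_jp_{ij}D_{jk}$ for $i\ne k$. We require:*

1. *$a_N\ge2^{-M}$, and $D_{ik}\le M$ for all $i,k$.*
2. *Let $i,k\in G$, and let $\delta\in[-1/M,1/M]^G$ be positive only at indices $j$ with $D_{jk}>0$. Then some enabled rule with head $i$ and arguments in $G$ satisfies*
$$\phi(a+\delta)\ \ge\ a_i+\sum_jp_{ij}\Big(\delta_j-\frac{|\delta_j|}{2N}\Big).\tag{1}$$

**Theorem 1** *Given a bound system, one can construct, in time polynomial in its size and $M$, a monotone circuit that outputs 0 on every feasible input and 1 on every input that has a derivation.*

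The proof is a game in which a prover refutes a claimed solution while remembering only a logarithmic number of its bits. The prover reads a short window of digits from each unknown and assumes that the higher digits match the derivation. If this assumption fails, the claimed value is far from the derived one. A large deviation in either direction can be refuted with half the previous precision, so the assumption can fail only polynomially many times.

## 5 From Numeric Messages to Symbolic Circuits

We now compile a splitting tree of fan-out two. Fix classes $c$ and $c'$. The main task is to build a monotone circuit, over inputs "state $x$ is allowed," that decides whether $c'$ beats $c$ on some allowed instance.

Restrict $C$ to these two classes, calling $c'$ state 1 and $c$ state 0. Multiply the class weights into the root table and clear denominators in each table. Give each node with one child a second, dummy child whose message is constant. All splitters are now binary. For some $L$ polynomial in $S$, all messages are integers in $[1,2^L]$, and table entries are at most $2^L$.

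Let $R_t=m_t(1)/m_t(0)$. Then $c'$ beats $c$ iff $R_{\mathrm{root}}\ge R^*$, where $R^*$ is $1$ or $1+2^{-L}$, depending on the tie-breaking order.

### Ranges and Local Maps

Let $\mathbf S_t$ be the features that $t$ shares with its parent; this set is empty at the root. Fix a term and an instantiation $\mathbf s$ of $\mathbf S_t$. Consider the instantiations of the features in the subtree of $t$ that extend $\mathbf s$ and use allowed states outside $\mathbf S_t$. The *range* $J_{t,\mathbf s}$ is the smallest interval containing their values of $\ln R_t$. For a sign $\sigma=\pm1$, put
$$Y(t,\mathbf s,\sigma)=\max(\sigma J_{t,\mathbf s}).$$
Our bound systems have an unknown $y_{t,\mathbf s,\sigma}$ for each such triple, with children ordered before parents, and one last unknown $y_N$. This fixes $N$. Put $\rho=1/(16N)$.

Fix an internal node $t$, an instantiation $\mathbf x_t$, and signs $\sigma,\sigma_1,\sigma_2$. The *local map* $\psi$ sends $(\sigma_1\ln R_{t_1},\sigma_2\ln R_{t_2})$ to $\sigma\ln R_t$. Changing a sign just exchanges the two states of a splitter. Hence $\psi=\ln(\Phi_1/\Phi_0)$, where each
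$$\Phi_h=A_h(e^{y_2})+B_h(e^{y_2})\,e^{y_1}$$
is nonzero and $A_h,B_h$ are affine with nonnegative integer coefficients. Differentiating gives
$$\partial_1\psi=W(e^{y_2})\,\kappa,\qquad W=B_1A_0-B_0A_1,\qquad \kappa=\frac{e^{y_1}}{\Phi_0\Phi_1}.\tag{2}$$
Each partial derivative of $\ln\Phi_h$ lies in $[0,1]$, so
$$|\partial_1\psi|\le1,\qquad|\partial_1\ln\kappa|\le1,\qquad|\partial_2\ln\kappa|\le2.\tag{3}$$
Symmetric statements hold for $\partial_2\psi$.

Thus $\psi$ is monotone in each argument when the other is fixed, but the direction can reverse at a root of $W$. Near such a root, $\psi$ cannot serve as a rule. We therefore confine one argument to a small interval.

**Definition 5** *A **chart** for the second argument of $\psi$ is a closed interval of length at most $\rho$ on which $W(e^{y})$ is identically zero, or has constant nonzero sign and varies by a factor of at most $e^\rho$.*

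**Lemma 1** *In polynomial time one can compute charts that cover $\ln R$ for every fraction $R$ with numerator and denominator in $[1,2^L]$. Their endpoints are logarithms of algebraic numbers of degree at most two and polynomial bit length.*

### The Rules

Each instantiation $\mathbf x_t$ determines instantiations $\mathbf s,\mathbf s_1,\mathbf s_2$ of $\mathbf S_t,\mathbf S_{t_1},\mathbf S_{t_2}$. The guard of every rule for $\mathbf x_t$ requires its states outside $\mathbf S_t$ to be allowed.

At a leaf, the rules are $y_{t,\mathbf s,\sigma}\ge\sigma\ln R_t(\mathbf x_t)$.

At an internal node, take each choice of signs and each chart $E=[e_0,e_1]$ from Lemma 1 on which $W(e^y)\ge0$. Add the rule
$$y_{t,\mathbf s,\sigma}\ge\phi\big(y_{t_1,\mathbf s_1,\sigma_1},\,y_{t_2,\mathbf s_2,\sigma_2}\big),$$
$$\phi(y_1,y_2)=\min\{\psi(y_1,u):u\in E,\ u\ge\min(y_2,e_1)\}.\tag{4}$$
Its guard also requires $\sigma_2J_{t_2,\mathbf s_2}$ to meet $E$, that is,
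$$Y(t_2,\mathbf s_2,\sigma_2)\ge e_0\quad\text{and}\quad Y(t_2,\mathbf s_2,-\sigma_2)\ge-e_1.\tag{5}$$
Add the symmetric rules, with the children exchanged.

The comparisons (5) are Boolean inputs of the bound system, and we compile them recursively. To compile a comparison $Y(t,\mathbf s,\sigma)\ge\tau$, take the rules of the subtree of $t$ together with the unguarded rule
$$y_N\ge y_{t,\mathbf s,\sigma}-\tau+2^{-M}.\tag{6}$$

**Algorithm 1** `compile-class`

**input:** a splitting tree of fan-out at most two, and a class $c$

**output:** an implicant circuit for $c$

```
for each class c' other than c do
    restrict the tree to c and c', and compute all charts
    for each node t, children first, do
        for each comparison Y(t,s,σ) ≥ τ in a guard of t's parent
                (at the root, the comparison Y(t,∅,+1) ≥ ln R*) do
            apply Theorem 1 to its bound system
            wire the inputs (5) to circuits already built
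    O[c'] ← the circuit built at the root
return the dual of the OR of all O[c'],
       with "x is allowed" replaced by the literal X ≠ x
```

**Theorem 2** *Given a splitting tree of size $S$ and fan-out at most two, Algorithm 1 constructs an implicant circuit for each class in deterministic time $S^{O(1)}$.*

The theorem makes no assumption on margins or thresholds. Its exponent is independent of the number of classes and of the structure inside the blocks.

### Larger Fan-Out

With three or more children, the direction of an influence can reverse along a curve or surface, and charts no longer suffice. A different argument gives a weaker bound.

**Theorem 3** *Given any splitting tree of size $S$, implicant circuits for all classes can be constructed in time $2^{O(\log^4S)}$.*

### Attractive Classifiers

Splitters are unnecessary when all influences agree in direction. Call a classifier *attractive* if its variables are binary and its distribution is given, up to normalization, as a product of positive tables $\chi$ satisfying
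$$\chi(\mathbf u\vee\mathbf v)\,\chi(\mathbf u\wedge\mathbf v)\ge\chi(\mathbf u)\,\chi(\mathbf v).\tag{7}$$

**Theorem 4** *Suppose we are given an attractive classifier of size $S$, and an order for eliminating its hidden variables in which every factor has at most $w$ non-feature variables. Then implicant circuits for both classes can be constructed in time $(2^wS)^{O(1)}$.*

## 6 Splitters with Three States

Shih, Choi, and Darwiche (2019) suggest merging several nodes into one splitter when no binary splitter exists. Our bounds cannot survive this step.

**Theorem 5** *For every square $n$, there is a binary classifier with $n$ binary features and the following properties. Its only edges are $C\to H$ and $H\to X$ for each feature $X$, where $H$ has three states. Its CPTs are positive and have polynomial bit length. Every monotone circuit for the complete reason of the all-zero instance has size at least $2^{n^{1/6-o(1)}}$. The same bound holds for implicant circuits of that instance's class.*

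Two binary variables can simulate $H$, so the bound also applies to a splitter made of two binary nodes.

## 7 Conclusion

We showed that classifiers with binary splitters and fan-out two can be compiled exactly, in time polynomial in their block tables, into circuits that support complete reasons. Larger fan-out costs at most quasi-polynomial time, while one three-state splitter can cost exponential size. Attractive classifiers can be compiled with polynomial overhead over variable elimination.

The polynomials have high degree, and we make no claim about practical performance. Lowering the degree remains open, as does a polynomial bound for fan-out three.

## A Proofs

### Games and Tests

We use the existential pebble game (Feder and Vardi 1998; Kolaitis and Vardi 2000). Consider finite-valued variables and constraints on at most three variables each, where every constraint has a guard, possibly empty. A *position* assigns values to at most $\ell$ variables, which are said to be *pebbled*. Starting from the empty position, Prover may forget a variable or, if there is room, query one. Adversary answers a query with any value. Prover wins when the position violates an enabled constraint. Prover cannot win if the enabled constraints have a solution.

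**Lemma 2** *A monotone circuit deciding whether Prover can force a win can be built in time polynomial in the number of positions and the size of the constraints.*

**Proof** For a position $\pi$, let $g_0(\pi)$ be the OR of the guards of the constraints it violates. Let $g_{q+1}(\pi)$ be the OR of all $g_q(\pi')$ with $\pi'\subseteq\pi$ and, if $|\pi|<\ell$, of all $\bigwedge_zg_q(\pi\cup\{Z=z\})$ with $Z$ unpebbled. Then $g_q(\pi)$ says that Prover can win within $q$ rounds. The set of such positions grows with $q$, so it stabilizes once $q$ reaches the number of positions. Output $g_q(\emptyset)$. □

A *test* is a Boolean circuit of fan-in two, with negations permitted, whose input gates are each a function of one variable. To *impose* a test under a guard, add a Boolean variable for each gate, an unguarded constraint defining that gate, and a guarded constraint that the output is 1. The next lemma is the tracing argument of Karchmer and Wigderson (1990).

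**Lemma 3** *Suppose Prover guesses values for the unpebbled variables read by an enabled test, and the test fails on these guesses together with the pebbled values. Using three more pebbles, Prover can either win or pebble one of the guessed variables with a value different from his guess.*

**Proof** Prover evaluates the test privately and queries its output. Adversary must answer 1, which differs from the private value. At any gate whose value differs, Prover queries its predecessors. Either the gate's constraint is violated, or some predecessor also differs and Prover moves there. At an input gate, the same reasoning applies to the variable it reads. □

### Proof of Theorem 1

**Views.** Let $Q$ be the least power of two with $Q\ge16M^4$. A *local view* of $y_i$ has a cell length $s\in\{1,\frac12,\dots,2^{-2M}\}$ and an offset $o\in\{0,s/2\}$. Its cells are the intervals $[Is+o,(I+1)s+o)$ for integers $I$. Its variables are:

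- the $4M$ bits, in two's complement, of the *index* $I$ of the cell containing $y_i$;
- a $Q$-valued *digit*, saying which of $Q$ equal parts of that cell contains $y_i$.

Its *step* is $s/Q$. The *global view* has step $1/Q$, no index, and the digit $\lfloor Qy_i\rfloor\in[-QM,QM]$. The variables of any view decode to a number $\hat y_i$, which is $y_i$ rounded down to a multiple of the step.

**Tests.** We impose three kinds of tests. Their behavior on decoded values outside $[-2M,2M]$ will not matter.

- *Goal tests.* For each view of $y_N$, check that $\hat y_N\le0$.
- *Rule tests.* Take a rule and a view of each unknown in it, and let $\Delta$ be the step of the view of its head $i$. Compute some $\tilde\phi\in[\phi(\hat y)-\Delta,\phi(\hat y)]$, and check that $\hat y_i+\Delta\ge\tilde\phi$. This test carries the rule's guard. It fails whenever $\hat y_i<\phi(\hat y)-2\Delta$.
- *Link tests.* Take an index bit of a local view with cell length $s$, and another view of the same unknown with step at most $s/2$. Decode the second view, find the cell of the first view containing the result, and check that its index agrees with the given bit.

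There are polynomially many tests, each of polynomial size. Our circuit is that of Lemma 2 with $\ell=8$.

On a feasible input, the views of a solution $y$ pass all enabled tests. For rule tests, $\hat y_i+\Delta>y_i\ge\phi(y)\ge\phi(\hat y)$. For link tests, the cell boundaries are multiples of the second view's step, so rounding down does not change the cell. The circuit therefore outputs 0.

Now fix an input with a derivation. We show that Prover wins.

**Barriers.** Let $w_i=D_{Ni}$. Since $D_{ij}$ sums products of slopes over descending paths from $i$ to $j$, we have $w_j\ge w_iD_{ij}$. For a *level* $\lambda>0$, define
$$r_i=\min(\lambda/w_i,\,M^{-2}),\qquad\varepsilon_i=r_i/(4M^2),$$
with $\lambda/0=\infty$. Then
$$D_{ij}r_j\le Mr_i.\tag{8}$$
If $r_i=M^{-2}$, this follows from $D_{ij}\le M$. Otherwise it follows from $w_j\ge w_iD_{ij}$.

Say that $b\in\mathbb R^G$ is *supported at* $i$ if some enabled rule with head $i$ and arguments in $G$ has $\phi(b)\ge b_i+\varepsilon_i$. We claim:

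(a) Some $b$ is supported everywhere and has $b_i\ge a_i-r_i/2$ for all $i$.

(b) If $w_k\ge\lambda M^2$, then some $b$ is supported at every $i\ne k$ and has $b_k\le a_k+r_k$ and $b_N>0$.

Put $\zeta=1/(2N)$, so that $(1+\zeta)^N\le2$ and $(1-\zeta)^N\ge\frac12$. Define
$$v_i=\varepsilon_i+(1+\zeta)\sum_jp_{ij}v_j.$$
By (8), $0\le v_i\le2\sum_jD_{ij}\varepsilon_j\le r_i/2$.

For (a), let $u=0$. For (b), let $u_k=r_k$ and $u_i=(1-\zeta)\sum_jp_{ij}u_j$ for $i\ne k$, so that
$$D_{ik}r_k/2\le u_i\le D_{ik}r_k\le1/M.$$
In both cases, $\delta=u-v$ meets the conditions of Definition 4. Put $b=a+\delta$. Since $|\delta_j|\le u_j+v_j$, inequality (1) gives a rule with
$$\phi(b)\ge a_i+\sum_jp_{ij}\big((1-\zeta)u_j-(1+\zeta)v_j\big).$$
The right side equals $b_i+\varepsilon_i$, except at $i=k$ in case (b). This proves (a). In (b) we have $r_k=\lambda/w_k$, so $u_N\ge\lambda/2\ge r_N/2\ge v_N$. Hence $b_N\ge a_N>0$, which proves (b).

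**Reading at a level.** Prover works through the levels $\lambda=2^{-M},2^{-M+1},\dots$, using one view of each unknown in $G$ at each level.

- If $w_i\ge2\lambda M^2$, he uses the local view with $8r_i\le s<16r_i$. Such a length exists because $2^{-M}/M\le r_i\le M^{-2}/2$. He chooses the offset that puts $a_i$ at distance at least $s/4$ from both ends of its cell.
- Otherwise he uses the global view. In this case $r_i\ge M^{-2}/2$.

In both cases the step is at most $\varepsilon_i/2$.

To *read* $i$, Prover pebbles its digit, guesses that the index is that of $a_i$, and decodes the result as $\hat y_i$. If a test fails on values read in this way, Lemma 3 gives a win or a *discrepancy*: a pebbled index bit of a current view that differs from the corresponding bit for $a$. Prover then keeps only this bit and proceeds to the next level.

**Descending along a barrier.** Suppose Prover has read $\hat y_i<b_i$, and $b$ is supported at $i$. He reads the arguments of the supporting rule. If some argument has $\hat y_j<b_j$, he moves to $j$ and forgets the other digits of this rule. Otherwise
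$$\phi(\hat y)\ge\phi(b)\ge b_i+\varepsilon_i>\hat y_i+2\Delta,$$
and the rule test fails. Indices decrease, so a descent through supported indices ends at a failing test.

**The first level.** Barrier (a) has $b_N\ge2^{-M}-\lambda/2>0$. Prover reads $N$. Either the goal test fails, or $\hat y_N<b_N$ and he descends.

**Later levels.** Prover holds a discrepancy in a view of some $y_k$ that was local at level $\lambda/2$. Hence $w_k\ge\lambda M^2$. The value $r_k$ has doubled, so the old cell length satisfies $s\ge4r_k$.

He reads $k$ at the current level. The new view differs from the old one and has step at most $s/2$, so there is a link test for the pebbled bit. If it fails, he applies Lemma 3. If it passes, then $\hat y_k$ and $a_k$ lie in different old cells, so $|\hat y_k-a_k|\ge s/4\ge r_k$. He forgets the bit and distinguishes two cases.

- If $\hat y_k\le a_k-r_k$, he descends from $k$ along barrier (a).
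- If $\hat y_k\ge a_k+r_k$, he keeps the digit of $k$ pebbled throughout and reads $N$. Unless the goal test fails, he descends from $N$ along barrier (b). Since $\hat y_k\ge b_k$, the descent never moves to $k$.

Every level thus ends in a win or a discrepancy. Once $2\lambda M^2>M$, all current views are global and no discrepancy is possible, so Prover wins. He uses one pebble for $k$, four for a rule, and three for Lemma 3. □

### Proof of Lemma 1

Cut $[2^{-L},2^L]$ at its endpoints and at the integer powers of $1+\rho$. If $W$ is not constant, also cut at the solutions of $W=0$ and of $|W|=2^{-2L}(1+\rho)^q$ for integers $q\ge0$. Since $W$ has degree at most two and is bounded by $2^{O(L)}$ on this range, there are $O(NL)$ cuts, each of polynomial bit length.

Keep each cut point as a one-point interval. Also keep each closed interval between consecutive cuts on which $W\equiv0$ or $|W|\ge2^{-2L}$. The logarithms of these intervals are charts. Since $W$ has integer coefficients, a fraction $R$ with denominator at most $2^L$ has $W(R)=0$ or $|W(R)|\ge2^{-2L}$. It therefore lies in an interval that was kept. □

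### Proof of Theorem 2

Every $Y(t,\mathbf s,\sigma)$ is the logarithm of a fraction with numerator and denominator at most $2^L$. For every threshold $\tau$ used by the algorithm, $e^\tau\in[2^{-L},2^L]$ is algebraic of degree at most two and has polynomial bit length. By standard root separation, we can choose a polynomially bounded $M\ge\max(16N,2L+1)$ such that $Y<\tau$ always implies $Y\le\tau-2^{-M}$. The charts do not depend on $M$.

The function (4) is nondecreasing in $y_1$ because $W(e^u)\ge0$ on $E$. It is nondecreasing in $y_2$ because raising $y_2$ shrinks the set being minimized over. The minimum is attained at an endpoint, so it can be evaluated in polynomial time. We therefore have bound systems.

Fix a term. We prove by induction on $t^*$ that the circuit for a comparison $Y(t^*,\mathbf s^*,\sigma^*)\ge\tau$ is correct. We may assume that the inputs (5) are correct.

**If the comparison is false, the input is feasible.** Set $y_{t,\mathbf s,\sigma}=Y(t,\mathbf s,\sigma)$ and $y_N=0$. The leaf rules and (6) hold. Consider an enabled rule (4). By (5), the point $u=\min(y_2,e_1)$ lies in both $E$ and $\sigma_2J_{t_2,\mathbf s_2}$. So $\phi(y_1,y_2)$ is at most the maximum of $\psi$ on
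$$\sigma_1J_{t_1,\mathbf s_1}\times\sigma_2J_{t_2,\mathbf s_2}.$$
As $\psi$ is monotone in each argument separately, this maximum is attained at a corner. The two subtrees share no features outside $\mathbf X_t$, so each corner comes from an instantiation counted in $J_{t,\mathbf s}$. The maximum is thus at most $Y(t,\mathbf s,\sigma)$, and the rule holds.

**If the comparison is true, the input has a derivation.** Take an instantiation attaining $Y(t^*,\mathbf s^*,\sigma^*)$. It fixes $\mathbf x_t$, $\mathbf s$ and $R_t$ at each node of the subtree. Starting with $\sigma^*$, choose the children's signs from the top down so that both partial derivatives of each local map are nonnegative at this instantiation.

This selects one unknown per node. Let $G$ consist of these unknowns and $N$. Give them the values $\sigma\ln R_t$, and use the partial derivatives as slopes. Give $N$ the value of the right side of (6), with slope 1. Then $a_N\ge2^{-M}$. The slopes form a tree and are at most 1, so $D_{ik}\le1$.

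Inequality (1) is immediate for leaves and for (6). Consider an internal node with unknown $i$, and use subscripts 1 and 2 for its children. The index $k$ lies in the subtree of at most one child, so at most one of $\delta_1,\delta_2$ is positive. By symmetry, assume $\delta_2\le0$.

Let $E$ be a chart containing $a_2$. Since $p_{i1}\ge0$, we have $W(e^u)\ge0$ on $E$. The corresponding rule (4) exists, and our instantiation shows that it is enabled. Let $u$ attain the minimum defining $\phi(a+\delta)$. Then $u\in E$, and $u\ge a_2+\delta_2$ because $a_2+\delta_2\le e_1$.

The function $\psi(a_1,\cdot)$ is nondecreasing, since its derivative has constant sign and $p_{i2}\ge0$. By the symmetric forms of (2) and (3), that derivative is at most $e^\rho p_{i2}$ between $a_2+\delta_2$ and $a_2$. Therefore
$$\psi(a_1,u)\ge\psi(a_1,a_2+\delta_2)\ge a_i+p_{i2}\Big(\delta_2-\frac{|\delta_2|}{2N}\Big).$$

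Next let $y_1$ lie between $a_1$ and $a_1+\delta_1$. Passing from $(a_1,a_2)$ to $(y_1,u)$ changes $W$ by a factor of at most $e^\rho$, and $\kappa$ by a factor of at most $e^{3\rho}$. Hence
$$e^{-4\rho}p_{i1}\le\partial_1\psi(y_1,u)\le e^{4\rho}p_{i1}.$$
This includes the case $p_{i1}=0$, in which $W$ vanishes on the chart. Since $4\rho=1/(4N)$,
$$\psi(a_1+\delta_1,u)\ge\psi(a_1,u)+p_{i1}\Big(\delta_1-\frac{|\delta_1|}{2N}\Big).$$
Together these inequalities give (1), and Theorem 1 completes the induction.

The OR of the root circuits says that some allowed instance is not in class $c$. Its dual, on complemented inputs, is an implicant circuit for $c$. There are polynomially many comparisons. Each is compiled once, in polynomial time, and then shared. □

### Proof of Theorem 3

Fix $c,c'$ and normalize the tables as in Section 5. A node has $d\le\log_2S$ children. For each $\mathbf x_t$, the map $\Psi$ from the children's odds to $R_t$ is monotone in each argument separately. As in (3), it is 1-Lipschitz in each argument on the logarithmic scale.

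**Rounded ranges.** Given a term, define intervals $K_{t,\mathbf s}$ from the leaves upward. Each is the smallest interval with endpoints in $2^{-M}\mathbb Z$ that contains $\Psi(\prod_iK_{t_i,\mathbf s_i})$ for every $\mathbf x_t$ extending $\mathbf s$ with allowed states outside $\mathbf S_t$.

By the Lipschitz property, the logarithmic rounding error at a node is at most the number of nodes in its subtree times $2^{L+2-M}$. So for a polynomially bounded $M$, all intervals lie in $[2^{-L-1},2^{L+1}]$. Moreover, if no allowed instance reaches $R^*$, all have odds at most $R^*-2^{-2L}$, and the root's upper endpoint stays below $R^*$.

Encode an upper endpoint $u$ by the binary numeral $2^Mu$, and a lower endpoint $l$ by $2^M(2^{L+1}-l)$. A larger numeral then means a wider interval. The bits of these numerals are the variables of the game.

**Tests.** Choose $t$, $\mathbf x_t$, and one endpoint of $K_{t,\mathbf s}$. Choose also a prefix length for its numeral and for each of the children's $2d$ numerals. The corresponding *node test* reads only these prefixes. It pads the parent's with ones and the children's with zeros, and intersects the resulting child intervals with $[2^{-L},2^L]$. It passes if one of them is empty, or if $\Psi$ maps every corner of their product to the inner side of the parent's padded endpoint, equality included. Its guard requires the states of $\mathbf x_t$ outside $\mathbf S_t$ to be allowed.

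A *root test* checks that a prefix of the root's upper endpoint, padded with zeros, is below $R^*$.

If no allowed instance reaches $R^*$, the true numerals pass all enabled tests. Indeed, padding only narrows the children's intervals and widens the parent's.

**Claims.** Suppose instead that an allowed instance reaches $R^*$. It selects $\mathbf s$ and $R_t$ at every node. For each of the node's two numerals, let the *reference* be the least value that puts $R_t$ on the inner side of that endpoint.

A *claim* is a pebbled bit that differs from the reference. Prover holds at most one claim per numeral. Its *height* is its bit position, counted from 1 at the least significant bit, with height 0 if there is no claim. A claim is *low* if its bit is 0, and a node is *bad* if it has a low claim.

For each numeral, Prover uses the prefix ending at its claim, or the whole numeral if there is none. He guesses the reference for all unpebbled bits. A prefix with a low claim, padded with ones, is below the reference. Any other prefix, padded with zeros, is at least the reference. There are two consequences.

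- If the root is not bad, a root test fails.
- If a bad node has no bad child, a node test fails. The child intervals contain the actual odds, while $R_t$ is outside the padded endpoint, so the image of some corner is outside it too.

In either case, Lemma 3 gives a win or a higher claim on one of the numerals involved.

**Search.** One of these cases can be found by inspecting $O(\log^2S)$ nodes. Inspect the root first. If it is bad, maintain a region consisting of a bad node's subtree, minus the subtrees of nodes found not to be bad. Inspect a lowest node whose subtree contains more than half of the region. If it is not bad, remove its subtree. If it is bad, inspect its children, and either stop or continue from a bad child. Each round at least halves the region.

Prover keeps claims only at inspected nodes. On obtaining a higher claim, he replaces the old one, forgets all claims at nodes inspected later, and repeats the search. List the sums of the two heights at the inspected nodes, in order of first inspection and padded with zeros. This list increases lexicographically at each repetition, so Prover eventually wins.

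He uses $O(\log^2S)$ pebbles, and there are $2^{O(\log^2S)}$ variables, including the gates of tests. Lemma 2 gives the stated bound. We combine the classes and dualize as in Theorem 2. □

### Proof of Theorem 4

The inputs of the bound system are the feature values. Run variable elimination with the features as evidence, multiplying two factors at a time, until one factor over $C$ remains. Products and marginals preserve (7) (Karlin and Rinott 1980).

Introduce an unknown for each factor $\chi$, each non-feature variable $A$ of $\chi$, and each instantiation $\mathbf r$ of its other non-feature variables. Its *true value* is
$$\ln\frac{\chi(A=1,\mathbf r)}{\chi(A=0,\mathbf r)}.$$
There are $(2^wS)^{O(1)}$ unknowns, and their true values are logarithms of fractions of polynomial bit length.

For an initial factor, add a constant rule for each instantiation of its features, guarded by the features that it sets to 1. By (7), the true value is the largest enabled constant. For a product, the rule copies one unknown or adds two. For summing out a variable $Z$, the new true value is
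$$\mu(\alpha,\beta,\gamma)=\ln\frac{e^\alpha+e^{\beta+\gamma}}{1+e^\gamma}.$$
Here $\alpha$ and $\beta$ are the log-odds of $A$ at $Z=0$ and $Z=1$, and $\gamma$ is the log-odds of $Z$ at $A=0$. By (7), the true values have $\beta\ge\alpha$. We use the rule
$$\phi=\mu(\alpha,\max(\alpha,\beta),\gamma),$$
which is nondecreasing, is at least $\mu$, and equals $\mu$ at the true values. Finally, add a rule like (6) for the class log-odds, with $M$ large enough for the threshold gap.

On a negative instance, the true values show feasibility. On a positive instance, take the true values as $a$ and the partial derivatives of the sums and of $\mu$ as slopes. Only $\mu$ needs checking in (1). We have
$$\partial_\gamma\mu=\frac{e^\gamma(e^\beta-e^\alpha)}{(e^\alpha+e^{\beta+\gamma})(1+e^\gamma)},\qquad\partial_\alpha\mu=\frac1{1+e^{\beta+\gamma-\alpha}},\qquad\partial_\beta\mu=\frac1{1+e^{\alpha-\beta-\gamma}}.$$
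Move $\gamma$ first, then $\alpha$, then $\beta$, each by at most $1/M$. During each move, the relevant derivative stays within a factor $e^{3/M}\le1+1/(2N)$ of its value at $a$. This proves (1).

It remains to bound $D$. Multiply one factor $\chi$ by $e^{\xi A}$ and repeat the later elimination steps. This raises all values $(\chi,A,\mathbf r)$ by $\xi$ and leaves the other values of $\chi$ unchanged. The sum and $\mu$ identities hold for all positive factors. So, by the chain rule, the derivative at $\xi=0$ of a later value $a_i$ is $\sum_{\mathbf r}D_{i,(\chi,A,\mathbf r)}$. Every entry of a later factor has the form $q+q'e^\xi$ with $q,q'\ge0$, so this derivative is at most 1. All its summands are nonnegative, and hence $D_{ik}\le1$ throughout.

Theorem 1 now gives a monotone circuit for the decision function. With inputs $X\ne0$, it evaluates a term at its least allowed instance, so it is an implicant circuit for the positive class. Its dual, with inputs $X\ne1$, is one for the negative class. □

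### Proof of Theorem 5

We use the theorem of Cavalar et al. (2025): monotone circuits deciding whether an $m\times m$ bipartite graph has a perfect matching have size at least $2^{m^{1/3-o(1)}}$. The transfer from monotone lower bounds follows Ikenmeyer et al. (2018).

Let $n=m^2$ and name the features $X_{ij}$. Let $p_1,\dots,p_m,q_1,\dots,q_m$ be the first $2m$ primes, and let $\Pi$ be their product. For $h\in\{0,1,2\}$, set
$$\Pr(X_{ij}=1\mid h)=\frac{(p_iq_j)^h}{1+(p_iq_j)^h}.$$
Then $\Pr(\mathbf x\mid h)=y^h/Z_h$, where $y=\prod_{ij}(p_iq_j)^{x_{ij}}$ and $Z_h=\prod_{ij}(1+(p_iq_j)^h)$.

Write $(y-\Pi)^2-\frac12=\sum_ha_hy^h$. With a common normalizing constant, set
$$\Pr(c,h)\propto(2|a_h|+a_h)Z_h,\qquad\Pr(\bar c,h)\propto2|a_h|Z_h.$$
These parameters are positive and have polynomial bit length, and
$$\Pr(c,\mathbf x)-\Pr(\bar c,\mathbf x)\ \propto\ (y-\Pi)^2-\tfrac12.$$
At threshold $\frac12$, an instance has class $\bar c$ iff $y=\Pi$. By unique factorization, this holds iff $\mathbf x$ is a permutation matrix.

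The all-zero instance has class $c$. Holding a set of features at zero forces this class iff the graph of the remaining features has no perfect matching. The dual of a monotone circuit for the complete reason therefore decides perfect matching, and has size at least $2^{n^{1/6-o(1)}}$. An implicant circuit for $c$ yields such a circuit by the substitution of Section 2. □
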